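\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Texp}{T_{\exp}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Lap}{\mathtt{Lap}}
\newcommand{\AboveT}{\mathtt{AboveT}}
\newcommand{\sample}{\xleftarrow{\$}}
\newcommand{\sem}[1]{[\![#1]\!]}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Verifying Pure Differential Privacy of Loop-Free Linear Laplace Programs
Is Equivalent to Tarski's Exponential Function Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
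The continuous apRHL is a logic for proving the differential privacy of programs that sample real numbers.
We ask whether an effective logic can do this completely for loop-free programs with rational linear arithmetic, Laplace samplings of rational rates, and real inputs and outputs.
We prove that deciding pure differential privacy of these programs, for semilinear adjacency relations, is Turing equivalent to deciding the first-order theory of the real exponential field.
A sound, complete and effective logic exists exactly when that theory is decidable, as it is under Schanuel's conjecture.
The lower bound already holds for one bit computed from independent runs of the above threshold algorithm.
When the rates avoid finitely many hyperplanes, which depend on the program, we decide privacy unconditionally.
We also show that the finite optimal privacy parameters of the whole class are exactly the nonnegative reals definable in the real exponential field.
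\end{abstract}

\section{Introduction}
A randomized program is $\varepsilon$-\emph{differentially private}, in the sense of Dwork, McSherry, Nissim and Smith \cite{DMNS}, if replacing its input by an adjacent one changes the probability of each output event by a factor of at most $e^{\varepsilon}$.
Many private algorithms are built from a few ingredients: they add Laplace noise to real-valued queries, form linear combinations, and compare the results.

\emph{Approximate relational Hoare logic} (apRHL) \cite{BKOZ,BGGHS} turns the privacy proofs of such algorithms into formal derivations.
Sato \cite{Sato} gave it a semantics for continuous samplings and for real inputs and outputs, and used the resulting \emph{continuous apRHL} to verify the above threshold algorithm with real-valued queries.
That verification needs three rules beyond the basic logic, and other algorithms have called for others.
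One would like to know whether some mechanically checkable collection of rules proves every true privacy claim, at least for loop-free programs.

If the inputs and outputs range over finite sets, the answer is yes, because Barthe, Chadha, Jagannath, Sistla and Viswanathan \cite{BCJSV} proved that privacy is then decidable.
They left infinite input and output sets as an open problem \cite[Section 4.1]{BCJSV}.
We show that, for real inputs and outputs, the question is equivalent to Tarski's problem \cite{Tarski} of whether the theory $\Texp$ of the structure $(\R,+,\cdot,<,\exp)$ is decidable.

\subsection{Contributions}
A \emph{linear Laplace program} is a loop-free program with rational affine expressions, comparisons, and Laplace samplings of rational rates.
For pure differential privacy of these programs, with rational semilinear adjacency relations, we prove the following.
\begin{itemize}
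\item Deciding privacy is Turing equivalent to deciding $\Texp$.
A sound, complete and effective logic exists if and only if $\Texp$ is decidable (Theorem \ref{thm:main}).
\item Dropping either finiteness assumption of \cite{BCJSV} gives the full hardness.
It holds for a Boolean input and real outputs (Theorem \ref{thm:boolean}).
It also holds for real inputs and one output bit, even when that bit is a Boolean function of independent runs of the above threshold algorithm (Theorem \ref{thm:circuit}).
\item Privacy is decidable, without any conjecture, for \emph{non-resonant} programs (Theorem \ref{thm:upper}).
A program is non-resonant whenever its rates avoid finitely many hyperplanes, which are computable from the rest of the program.
\item The finite optimal values of $\varepsilon$ are exactly the nonnegative reals definable in the real exponential field (Theorem \ref{thm:universal}).
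The size of the smallest counterexample to a false privacy claim has no elementary bound (Corollary \ref{cor:tower}).
\end{itemize}
The first three results hold both for a fixed rational $\varepsilon$ and for the usual parametric claim, in which the noise is scaled with the privacy budget.
We do not solve Tarski's problem, so decidability for the whole class remains conditional; it follows from Schanuel's conjecture.

The closest earlier work on the upper bound is by Barthe, Chadha, Krogmeier, Sistla and Viswanathan \cite{BCKSV}.
They express output probabilities of programs with real inputs and outputs in the real exponential field, and decide \emph{accuracy} under Schanuel's conjecture.
We use the same idea.
Privacy quantifies over all events, so we work with densities, including those of singular output distributions.
For an automaton model with unboundedly many real inputs, Chadha, Sistla and Viswanathan \cite{CSV} decide whether a mechanism is $d\varepsilon$-private for \emph{some} constant $d$; in our problem the constant is given.
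Completeness theorems for relational logics such as \cite{ABDG} leave the side conditions to the semantics, and so do not provide an effective logic.

Isac, Zohar, Barrett and Katz \cite{IZBK} related the verification of neural networks to Tarski's problem.
Their specifications can state equations, whereas a privacy claim states only a weak inequality between probabilities.
We bridge this gap in Section \ref{sec:pos} by adapting the argument of Macintyre and Wilkie \cite{MW}.

\subsection{Preliminaries}
A \emph{polyhedron} is a subset of $\R^d$ given by finitely many strict or weak affine inequalities with rational coefficients.
A \emph{semilinear set} is a finite union of polyhedra.
An \emph{exponential polynomial} is a finite sum of terms $q(u)e^{\ell(u)}$, where $q$ is a rational polynomial and $\ell$ is a rational affine function.
It is an \emph{exponential sum} if every $q$ is constant.
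A \emph{piecewise} exponential polynomial (or sum) is a finite sum of such functions, each multiplied by the indicator function of a polyhedron.
We write $|\cdot|$ for the Euclidean norm.

\paragraph{Differential Privacy}
Let $\mathcal{G}\R^n$ be the space of Borel subprobability measures on $\R^n$.
\begin{definition}
Let $\Psi$ be a symmetric relation on $\R^m$.
A measurable function $c\colon\R^m\to\mathcal{G}\R^n$ is \emph{$\varepsilon$-private} for $\Psi$ if
$c(x)(A)\le e^{\varepsilon}c(x')(A)$
for all $(x,x')\in\Psi$ and all Borel sets $A$.
Its \emph{privacy loss} is the least such $\varepsilon\ge0$, or $\infty$ if there is none.
\end{definition}
In terms of the graded lifting of \cite{Sato}, this says that $(c,c)$ maps $\Psi$ into $\overline{\mathcal{G}^{(\exp\varepsilon,0)}}\mathrm{Eq}_{\R^n}$.
The relation used there is \emph{$\ell_1$-adjacency}, $\|x-x'\|_1\le1$.

\paragraph{The Real Exponential Field}
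``Definable'' always means first-order definable in $(\R,+,\cdot,<,\exp)$ without parameters.
We use two rings of functions on $\R^n$:
\[
\mathcal{R}_n=\Q[x_i,\ e^{x_i},\ e^{-x_i} : i\le n],
\qquad
\mathcal{C}_n=\Q[e^{-x_i},\ x_ie^{-x_i} : i\le n].
\]
Both are closed under partial derivatives.
If $g\in\mathcal{R}_n$, then $g\,e^{-N\sum_i x_i}\in\mathcal{C}_n$ for all large integers $N$.
By naming subterms, replacing inequalities by equations with new variables, and summing squares, we can effectively rewrite any existential sentence as ``$g$ has a real zero'' with $g\in\mathcal{R}_n$.
A zero $a$ of $F\in(\mathcal{R}_n)^n$ is \emph{nonsingular} if the Jacobian matrix $DF(a)$ is invertible.
We rely on the following published results.

\begin{theorem}[Wilkie; Macintyre and Wilkie]\label{thm:known}\leavevmode
\begin{enumerate}
\item Every definable subset of $\R$ is the projection to the first coordinate of the zero set of some $g\in\mathcal{R}_n$ \textup{(model completeness, \cite{Wilkie})}.
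\item If $g\in\mathcal{R}_n$ has a real zero, then one of its zeros is a nonsingular zero of some $F\in(\mathcal{R}_n)^n$ \textup{\cite[Theorem 5.1]{Wilkie}}.
\item $\Texp$ is axiomatised by a recursive set of sentences together with its existential sentences \textup{\cite{MW}}.
\item $\Texp$ is decidable if Schanuel's conjecture holds for real numbers \textup{\cite{MW}}.
\end{enumerate}
\end{theorem}
The conjecture in (iv) states that $\Q(a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})$ has transcendence degree at least $n$ whenever $a_1,\dots,a_n$ are linearly independent over $\Q$.
Items (i)--(iii) are unconditional.

\section{A Positivity Problem for the Real Exponential Field}\label{sec:pos}
We first show that all of $\Texp$ reduces to sentences consisting of one weak inequality.

\begin{definition}
$\Pos$ is the set of all $q\in\mathcal{R}_n$, for $n\ge1$, such that $q\ge0$ on $(0,\infty)^n$.
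\end{definition}

A \emph{reduct} of $g\in\mathcal{R}_n$ is obtained by replacing each variable $x_i$ by $x_i$, $-x_i$ or $0$.
We regard it as a function of the variables that were not replaced by $0$.

\begin{lemma}\label{lem:reduct}
Suppose that $g\in\mathcal{R}_n$ has a real zero and $g(0)\ne0$.
Then some reduct of $g$, in $n'\ge1$ variables, has a zero in $(0,\infty)^{n'}$ that is a nonsingular zero of some $F\in(\mathcal{R}_{n'})^{n'}$.
\end{lemma}
\begin{proof}
Choose a zero of $g$ with as many vanishing coordinates as possible, and replace those variables by $0$.
The resulting function has a zero, and no coordinate of any of its zeros vanishes.
Apply Theorem \ref{thm:known}(ii) to it, and negate the variables that are negative at the zero so obtained.
\end{proof}

Macintyre and Wilkie certify a zero of $g$ by locating a nonsingular zero of $F$ numerically, and they use Schanuel's conjecture to certify that $g$ vanishes there.
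We replace the second step by one instance of $\Pos$.

\begin{proposition}\label{prop:pos}
If $\Pos$ is recursively enumerable relative to an oracle, then $\Texp$ is decidable relative to that oracle.
\end{proposition}
\begin{proof}
It suffices to enumerate the functions $g$ that have a real zero.
Indeed, $\Texp$ is then enumerable by Theorem \ref{thm:known}(iii), and a complete enumerable theory is decidable.

A \emph{certificate} for $g\in\mathcal{R}_n$ consists of $F\in(\mathcal{R}_n)^n$, a rational polynomial $\beta$, and a rational box $B=\prod_i[l_i,h_i]\subseteq(0,\infty)^n$ such that
\begin{itemize}
\item[(a)] $\beta>0$ on $B$, and for each $i$ we have $F_i<0$ on the face $x_i=l_i$ and $F_i>0$ on the face $x_i=h_i$;
\item[(b)] $|F|^2-\beta g^2\in\Pos$.
\end{itemize}
Condition (a) consists of strict inequalities between computable functions on compact rational boxes, so it is semidecidable.
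Hence the certificates are enumerable relative to the oracle.

If $g$ has a certificate, then $F$ has a zero $a\in B$ by the Poincar\'e--Miranda theorem.
Condition (b) gives $\beta(a)g(a)^2\le0$, and so $g(a)=0$.

Conversely, suppose that $a\in(0,\infty)^n$ is a zero of $g$ and a nonsingular zero of $F$.
After multiplying $F$ by a rational matrix close to $DF(a)^{-1}$, we have
\[
\|F(x)-(x-a)\|_\infty\le\tfrac12\|x-a\|_\infty
\]
on a small closed ball $D$ around $a$.
Since $g$ is Lipschitz on $D$ and vanishes at $a$, there is an integer $K\ge1$ with $g^2\le K|F|^2$ on $D$.
Choose a rational point $b$ and a rational $\rho>0$ with $a\in\{x:|x-b|<\rho\}\subseteq D$, and put
\[
\beta(x)=\frac{\rho^2-|x-b|^2}{K\rho^2}.
\]
Then $\beta\le1/K$ everywhere and $\beta\le0$ outside $D$, which gives (b).
A small cube centred at $a$ satisfies (a), and so does every rational box close enough to that cube.

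By Lemma \ref{lem:reduct}, therefore, $g$ has a zero if and only if the rational number $g(0)$ is $0$ or some reduct of $g$ has a certificate.
\end{proof}

\section{Linear Laplace Programs}
\subsection{The Language}
\subsubsection{Syntax}
We use the following fragment of pWHILE, in which all variables $v$ are real, the coefficients $a_i$ are rational, and $\lambda$ is a positive rational:
\begin{align*}
\mathsf{t}&::=a_0+a_1v_1+\dots+a_jv_j\\
c&::=\mathtt{skip}\mid v\leftarrow\mathsf{t}\mid v\sample\Lap^{\lambda}(\mathsf{t})\mid c;c
\mid\mathtt{if}~\mathsf{t}\le\mathsf{t}'~\mathtt{then}~c~\mathtt{else}~c.
\end{align*}
The sampling $\Lap^\lambda(\mathsf{t})$ adds to $\mathsf{t}$ an independent noise of density $\frac\lambda2e^{-\lambda|\eta|}$, and we call $\lambda$ its \emph{rate}.
A program has $m$ input variables and $n$ output variables, and every variable other than an input starts at $0$.
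Boolean values, absolute values, maxima and loops with a fixed bound can all be encoded.

\subsubsection{Denotational Semantics}
Suppose that $c$ contains $k$ sampling instructions, of rates $\lambda_1,\dots,\lambda_k$.
Each is executed at most once, so we may draw the whole noise vector $\eta\in\R^k$ in advance.
Executing a syntactic path $\pi$ symbolically gives a polyhedron $P_\pi\subseteq\R^m\times\R^k$ of the pairs $(x,\eta)$ that follow $\pi$, and an output
\[
g_\pi(x)+B_\pi\eta,
\]
where $g_\pi$ is rational affine and $B_\pi$ is a rational matrix.
The sets $P_\pi$ partition $\R^m\times\R^k$, and none of these data depend on the rates.
The measure $\sem{c}(x)$ is the distribution of the output.

Let $\mathcal{A}$ be the finite set of linear forms on $\R^k$ consisting of the coordinates $\eta_i$, the $\eta$-parts of the inequalities defining the $P_\pi$, and the rows of the $B_\pi$.
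A \emph{flat} is an intersection of kernels of members of $\mathcal{A}$; this includes $\R^k$ itself.

\begin{definition}
A program is \emph{non-resonant} if $\sum_is_i\lambda_iw_i\ne0$ for every $s\in\{1,-1\}^k$ and every vector $w$ that spans a one-dimensional flat.
\end{definition}
This excludes only finitely many hyperplanes of rate vectors.
For example, suppose that all nonzero forms in $\mathcal{A}$ are multiples of $\eta_i$ or $\eta_i-\eta_j$.
Then the one-dimensional flats are spanned by vectors with entries $0$ and $1$, and the program is non-resonant whenever its rates have distinct subset sums.

\subsection{Judgements}\label{sec:judgements}
A \emph{privacy judgement} $(c,\Psi,\varepsilon)$ consists of a linear Laplace program, a symmetric semilinear relation on its inputs, and a rational $\varepsilon\ge0$.
In the continuous apRHL it is written
\[
c\sim_{(\exp\varepsilon,0)}c\colon\Psi\Rightarrow y\langle1\rangle=y\langle2\rangle,
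\]
where $y$ is the tuple of output variables.
For a real $\theta>0$, let $c_\theta$ be $c$ with all rates multiplied by $\theta$.

\begin{definition}
The judgement $(c,\Psi,\varepsilon)$ is \emph{valid} if $\sem{c}$ is $\varepsilon$-private for $\Psi$.
It is \emph{uniformly valid} if $\sem{c_\theta}$ is $\theta\varepsilon$-private for $\Psi$ for every $\theta>0$.
A logic is \emph{effective} if the set of judgements that it derives is recursively enumerable.
\end{definition}

To treat the two notions together, we allow $\varepsilon$ to be a rational affine function of the pair of inputs.
Uniform validity then becomes a case of validity, as follows.
Let $\hat c$ be $c$ with a new input variable $\theta$ and with every constant term $a_0$ replaced by $a_0\theta$.
Take the run of $c_\theta$ on input $x$ with noise $\eta/\theta$, and multiply all variables by $\theta$.
The result is the run of $\hat c$ on input $(\theta x,\theta)$ with noise $\eta$.
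Hence $(c,\Psi,\varepsilon)$ is uniformly valid if and only if $(\hat c,\hat\Psi,\varepsilon\theta)$ is valid, where
\[
\hat\Psi=\{((\theta x,\theta),(\theta x',\theta)):\theta>0,\ (x,x')\in\Psi\}.
\]
This relation is semilinear.
The programs $c$ and $\hat c$ have the same rates and the same set $\mathcal{A}$, so non-resonance is preserved.

\subsection{Densities}\label{sec:densities}
An output distribution need not have a density on $\R^n$: it may have atoms, or components on lower-dimensional subspaces that move with the input.
For each rational subspace $W$ we fix a rational basis.
This gives a Lebesgue measure $\vol_C$ on every coset $C$ of $W$, which is a Dirac measure when $W=0$.

\begin{proposition}\label{prop:density}
From a linear Laplace program $c$ one can compute finitely many distinct rational subspaces $W\subseteq\R^n$ and piecewise exponential polynomials $p_W(x,y)$ such that
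\[
\sem{c}(x)=\sum_W\ \sum_{C\text{ a coset of }W}p_W(x,\cdot)\,\vol_C .
\]
For each $x$, only finitely many terms are nonzero.
If $c$ is non-resonant, then the $p_W$ are piecewise exponential sums.
\end{proposition}
The proof is in Appendix \ref{app:density}.
It integrates the noise density over a polyhedron by descending to its faces.
A polynomial factor can appear only when the exponent is constant along a face of positive dimension, and non-resonance rules this out.

\begin{proposition}\label{prop:cells}
From a judgement $(c,\Psi,\varepsilon)$ one can compute finitely many relatively open polyhedra $Q$, each with exponential polynomials $f_Q$ and $f'_Q$, such that the judgement is valid if and only if
\begin{equation}\label{eq:cells}
f_Q\le e^{\varepsilon}f'_Q\quad\text{on }Q,\qquad\text{for every }Q.
\end{equation}
These data do not depend on $\varepsilon$.
If $c$ is non-resonant, then $f_Q$ and $f'_Q$ are exponential sums.
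\end{proposition}
\begin{proof}
If $C\ne C'$ are affine subspaces, then $C\cap C'$ is null in at least one of them, so $\vol_C$ and $\vol_{C'}$ are mutually singular.
Hence $\sem{c}(x)\le e^\varepsilon\sem{c}(x')$ holds if and only if, for every $W$ and every coset $C$ of $W$,
\begin{equation}\label{eq:ae}
p_W(x,y)\le e^\varepsilon p_W(x',y)\quad\text{for $\vol_C$-almost every }y.
\end{equation}
Fix $W$.
In the space of triples $(x,x',y)$, take all hyperplanes occurring in the descriptions of $\Psi$, $p_W(x,y)$ and $p_W(x',y)$.
They cut the space into relatively open cells.
On each cell $Q$ the two densities are given by exponential polynomials $f_Q$ and $f'_Q$.

Call $Q$ \emph{thick} if the direction space of its affine hull contains $\{(0,0)\}\times W$.
Consider a section $\{y\in C:(x,x',y)\in Q\}$.
If $Q$ is not thick, this section is empty or lies in a proper affine subspace of $C$, so it is null.
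If $Q$ is thick, the section is open in $C$.
An inequality between continuous functions holds almost everywhere on such a set only if it holds everywhere on it.
Thus \eqref{eq:ae} holds for all $(x,x')\in\Psi$ and all $C$ if and only if $f_Q\le e^\varepsilon f'_Q$ on every thick cell $Q\subseteq\Psi\times\R^n$.
We list these cells for every $W$.
\end{proof}

\subsection{Decision Procedures}
\begin{theorem}\label{thm:upper}\leavevmode
\begin{enumerate}
\item Validity and uniform validity of privacy judgements reduce to $\Texp$.
The privacy loss of a linear Laplace program for a semilinear relation is definable whenever it is finite.
\item For non-resonant programs, validity and uniform validity are decidable.
If such a program has a finite privacy loss $r$ for a semilinear relation, then $e^r$ is algebraic over $\Q(e)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Section \ref{sec:judgements}, it suffices to treat validity with a rational affine $\varepsilon$.

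(i) Condition \eqref{eq:cells} is a sentence about the real exponential field.
If we read $\varepsilon$ as a free variable, it defines the set of admissible privacy parameters.

(ii) Let $N$ be a common denominator of the coefficients of all affine functions in \eqref{eq:cells}, including those defining the polyhedra.
Write $u=(x,x',y)$, and substitute
\[
z_i=e^{u_i/N},\qquad\tau=e^{1/N}.
\]
The variables $z_i$ range over the positive reals.
For each of the affine functions $\ell$, the value $e^{\ell(u)}$ is a Laurent monomial in $(\tau,z)$.
Comparing $\ell(u)$ with $0$ amounts to comparing this monomial with $1$.
Since $f_Q$ and $f'_Q$ have no polynomial factors, \eqref{eq:cells} becomes a formula $\varphi(\tau)$ in the language of ordered fields.
Quantifier elimination \cite{Tarski} turns $\varphi$ into sign conditions on integer polynomials in $\tau$.
The number $\tau$ is computable and transcendental, so numerical approximation determines the sign of every nonzero polynomial at $\tau$.

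For the last claim, replace $e^\varepsilon$ by a free variable $\gamma\ge1$.
Then $e^r$ is the least element of a set that is semialgebraic over $\Q(\tau)$, and so it is algebraic over $\Q(\tau)$.
\end{proof}

Both procedures extend to $(\varepsilon,\delta)$-privacy with rational $\delta$ when every path returns a constant.
In that case only $W=0$ occurs, and one checks $\sum_{y\in A}p_0(x,y)\le e^\varepsilon\sum_{y\in A}p_0(x',y)+\delta$ on $\Psi$ for the finitely many sets $A$ of outputs.
We make no claim about $\delta>0$ with real outputs.

\subsection{Programs with a Boolean Input}
We now turn to lower bounds.
In this subsection there is one input $x$, and $\Psi=\{(0,1),(1,0)\}$.

A \emph{coin} is a piece of program that produces a bit from fresh samples.
Its \emph{bias} is the probability of $1$, which may depend on the current values of the variables.
Random choices with rational weights are available, because the position of the largest of $N$ identically distributed samples is uniform.
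For a polynomial $h$, let $\|h\|$ be the sum of the absolute values of its coefficients.
The next lemma is an elementary Bernoulli factory (cf.\ \cite{KO}).

\begin{lemma}\label{lem:coin}
Let $h$ be a rational polynomial in the biases of some coins, and let $b$ be a rational with $\|h\|\le b\le1-\|h\|$.
Then a coin of bias $b+h$ can be built from independent copies of those coins and one random choice with rational weights.
The weights are dyadic if $b$ and the coefficients of $h$ are.
\end{lemma}
\begin{proof}
Write $h=\sum_\mu c_\mu\mu$, where $\mu$ ranges over monomials.
A conjunction of independent coins has bias $\mu$, and its negation has bias $1-\mu$.
In the identity
\[
b+h=\Bigl(b-\sum_{c_\mu<0}|c_\mu|\Bigr)\cdot1+\sum_{c_\mu>0}c_\mu\,\mu+\sum_{c_\mu<0}|c_\mu|\,(1-\mu)
\]
the weights are nonnegative and have sum at most $1$.
Give the remaining weight to the constant $0$.
\end{proof}

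A \emph{filter} draws $y\in(0,\infty)^n$, whose coordinates are absolute values of independent centred Laplace samples.
It returns $y$ with probability $\alpha_x(y)$, and returns the origin otherwise.

\begin{lemma}\label{lem:filter}
Let $B\subseteq(0,\infty)^n$ be open and nonempty.
Suppose that $\alpha_0$ and $\alpha_1$ vanish outside $B$, and that on $B$ they are continuous and satisfy $0<\alpha_1\le\alpha_0\le\frac12$.
Then the privacy loss of the filter is $L=\sup_B\log(\alpha_0/\alpha_1)$.
\end{lemma}
\begin{proof}
On $B$, the ratio of the two output densities is the continuous function $\alpha_0/\alpha_1\ge1$.
It remains to check the atom at the origin when $L<\infty$.
The expectations $w_x$ of $\alpha_x(y)$ satisfy $e^{-L}w_0\le w_1\le w_0\le\frac12$.
Therefore
\[
1\le\frac{1-w_1}{1-w_0}\le1+(1-e^{-L})\frac{w_0}{1-w_0}\le2-e^{-L}\le e^L.\qedhere
\]
\end{proof}

In the filters below every rate is $1$.
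For fresh centred samples $\eta$ and $\eta'$, the tests
\[
|\eta|>y_i\qquad\text{and}\qquad|\eta|\le y_i<|\eta|+|\eta'|
\]
have biases $e^{-y_i}$ and $y_ie^{-y_i}$.
So every element of $\mathcal{C}_n$, evaluated at $y$, is a polynomial in biases of coins.

\begin{theorem}\label{thm:boolean}
From $q\in\mathcal{R}_n$ one can compute a linear Laplace program $c$ with a Boolean input such that, for each $\theta>0$, the program $c_\theta$ is $\theta$-private if and only if $q\in\Pos$.
\end{theorem}
\begin{proof}
After multiplying $q$ by a positive function, we may assume that $q\in\mathcal{C}_n$ and $\|q\|\le\frac12$.
Let $\omega$ be the bias of the test $|\eta|>1$.
By Lemma \ref{lem:coin} there is a filter $c$ with
\[
\alpha_0=\tfrac12,\qquad\alpha_1=\omega\cdot\tfrac12\bigl(1+(1-\omega)q(y)\bigr).
\]
For $c_\theta$ the same formulas hold with $\omega=e^{-\theta}$ and with $q(\theta y)$ in place of $q(y)$.
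We have $0<\alpha_1\le\frac12\omega(2-\omega)\le\alpha_0$.
Moreover, $\alpha_0/\alpha_1\le e^\theta$ holds at $y$ exactly when $q(\theta y)\ge0$.
Now apply Lemma \ref{lem:filter} with $B=(0,\infty)^n$.
\end{proof}

Filters also show that the definability statement in Theorem \ref{thm:upper}(i) is sharp.

\begin{theorem}\label{thm:universal}
A real $r\ge0$ is the privacy loss of some linear Laplace program for some semilinear relation if and only if $r$ is definable.
A Boolean input suffices.
\end{theorem}
\begin{proof}
One direction is Theorem \ref{thm:upper}(i), and a constant program has loss $0$.
Let $r>0$ be definable.
By Theorem \ref{thm:known}(i), there is a function $g$ that has zeros, all of which have first coordinate $r$.
The reduct given by Lemma \ref{lem:reduct} must leave the first variable unchanged.
So $r=a_1$ for a nonsingular zero $a\in(0,\infty)^n$ of some $F$.
After multiplying $F$ by an exponential, we may assume that $F\in(\mathcal{C}_n)^n$.

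We first construct a function with a local maximum of value $r$.
Let $J=\det DF$, and choose a rational $K_0>J(a)^{-2}$.
In the variables $y=(x,z)\in\R^n\times\R$, put
\[
\hat F=\bigl(F,\ K_0e^{-z}J^2-1\bigr),\qquad
w=K_0e^{-z}J\cdot\bigl(\operatorname{adj}(DF)\,F\bigr)_1 ,
\]
where $\operatorname{adj}$ is the adjugate matrix.
These functions lie in $\mathcal{C}_{n+1}$.
The point $\hat a=(a,\log(K_0J(a)^2))$ has positive coordinates and is a nonsingular zero of $\hat F$.
Since $F(a)=0$, we have $w(\hat a)=0$, and the gradient of $w$ at $\hat a$ is the first unit vector.
Near $\hat a$ it follows that
\[
y_1-r-w(y)=O(|y-\hat a|^2)=O(|\hat F(y)|^2).
\]
So for a large integer $K$, the function $h=-w-K|\hat F|^2\in\mathcal{C}_{n+1}$ satisfies $h(\hat a)=0$, and $y_1+h(y)\le r$ near $\hat a$.

Fix a positive integer $M\ge2\|h\|$.
Consider the filter with
\[
\alpha_0=\tfrac14\bigl(1+h(y)/M\bigr),\qquad\alpha_1=\tfrac14e^{-y_1/M}
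\]
on a small open rational box $B$ around $\hat a$, and with $\alpha_0=\alpha_1=0$ elsewhere.
Lemma \ref{lem:coin} and the test $M|\eta|>y_1$ provide these biases.
On $B$ we have
\[
\log(\alpha_0/\alpha_1)\le(y_1+h(y))/M\le r/M,
\]
with equality at $\hat a$.
Since $r>0$, we also have $\alpha_1\le\alpha_0$ if $B$ is small enough.
By Lemma \ref{lem:filter}, this filter has privacy loss $r/M$.

Finally, release the outputs of $M$ independent copies of the filter.
The loss is at most $r$ by composition, and products of small neighbourhoods of $\hat a$ show that it is at least $r$.
\end{proof}

For instance, $\sqrt2$ is the privacy loss of a linear Laplace program.
That program must be resonant, by Theorem \ref{thm:upper}(ii) and the Lindemann--Weierstrass theorem.

\section{A Hard Example: The Above Threshold Algorithm}\label{sec:above}
Filters read their input without noise and return real numbers.
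We now show that neither feature is needed for hardness.
It is enough to post-process the above threshold algorithm \cite[Section 3.6]{DR}, which is the case study of \cite{BGGHS,Sato}.

With budget $\varepsilon_0$, the algorithm uses the rate $\varepsilon_0/2$ for the threshold and $\varepsilon_0/4$ for the queries.
We take $\varepsilon_0=4$ and the threshold $0$.
For a fixed list of queries $\mathsf{t}_1,\dots,\mathsf{t}_j$, it is the following program, with the loop unrolled:
\[
\begin{array}{l}
\AboveT(\mathsf{t}_1,\dots,\mathsf{t}_j):\\
\quad r\leftarrow j+1;\ \ T\sample\Lap^2(0);\\
\quad\mathtt{for}~i=1,\dots,j~\mathtt{do}\\
\qquad S\sample\Lap^1(\mathsf{t}_i);\ \ \mathtt{if}~T\le S\wedge r=j+1~\mathtt{then}~r\leftarrow i
\end{array}
\]

\begin{definition}
A \emph{threshold circuit} makes finitely many independent runs of $\AboveT$ and returns one bit, which is a fixed function of their results $r$.
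Each run has at most four queries, and each query is an input variable or the constant $0$.
Threshold circuits are always considered with $\ell_1$-adjacency.
\end{definition}

Let $a_j(x)$ be the probability that $\AboveT$, run on $j$ copies of the query $x$, returns $j+1$.
This is the bias of a coin.
Appendix \ref{app:above} contains the calculation behind the next lemma.

\begin{lemma}\label{lem:aj}
The functions $a_j$ are continuously differentiable, satisfy $|a_j'|\le1$, and tend to $1$ as $x\to-\infty$.
With $a_0=1$, we have $a_j(-x)=\sum_{i=0}^j(-1)^i\binom ji a_i(x)$.
For $x\ge0$ and $u=e^{-x}$,
\[
a_1=\frac{4u-u^2}{6},\qquad
a_2=\Bigl(\frac x4+\frac7{24}\Bigr)u^2,\qquad
a_3=\frac{23u^2}{80}-\frac{u^3}{10},\qquad
a_4=\frac{3u^2}{20}-\frac{u^4}{48}.
\]
\end{lemma}
In particular $a_1(0)=\frac12$, so a threshold circuit can toss fair coins.
The polynomial factor in $a_2$ comes from the resonance $2=1+1$ between the rate of the threshold and the rates of two queries.

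\begin{lemma}\label{lem:encode}
From $q\in\mathcal{R}_n$ one can compute an integer polynomial $\tilde q$ in the functions $a_j(x_i)$, for $j\le4$ and $i\le n$, that vanishes outside $(0,\infty)^n$ and on $(0,\infty)^n$ equals $q$ times a nonnegative function with nowhere dense zero set.
Consequently, $\tilde q\ge0$ on $\R^n$ if and only if $q\in\Pos$.
\end{lemma}
\begin{proof}
Define the following functions on $\R$:
\[
V=180a_1^2-400a_3+240a_4,\qquad U=\tfrac14(6a_1+V),\qquad X=4a_2-\tfrac76V.
\]
By Lemma \ref{lem:aj}, for $x\ge0$ they equal $e^{-2x}$, $e^{-x}$ and $xe^{-2x}$ respectively.
Put $Z(x)=U(-x)^2-V(-x)$.
This is again a rational polynomial in $a_1(x),\dots,a_4(x)$, and it vanishes for $x\le0$.
On $(0,\infty)$ it is analytic and tends to $(13/2)^2-20\ne0$ at infinity, so its zeros there are isolated.

For a large integer $N$, the function $q\,e^{-N\sum_ix_i}$ is a rational polynomial $H$ in the functions $e^{-x_i}$ and $x_ie^{-2x_i}$.
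Take
\[
H\bigl(U(x_1),X(x_1),\dots,U(x_n),X(x_n)\bigr)\prod_{i=1}^nZ(x_i)^2
\]
and clear denominators to obtain $\tilde q$.
The last claim follows from the continuity of $q$.
\end{proof}

\begin{theorem}\label{thm:circuit}
From $q\in\mathcal{R}_n$ one can compute a threshold circuit $c$ with $n+1$ inputs such that, for each $\theta>0$, the program $c_\theta$ is $\theta$-private if and only if $q\in\Pos$.
\end{theorem}
\begin{proof}
Take $\tilde q$ from Lemma \ref{lem:encode}, and let $d$ bound its total degree.
Choose $\kappa=2^{-M}$ with $\kappa\|\tilde q\|(1+d)\le\frac38$, and put
\[
s(x)=\tfrac38-\kappa\,\tilde q(x).
\]
Then $0\le s\le\frac34$ and $|\partial s/\partial x_i|\le1$.
By Lemma \ref{lem:coin}, $s(x)$ is the bias of a threshold circuit.

Let $t$ be one more input, and write $a=a_1(t)$.
Using two fair coins and two runs on the query $t$, we obtain a threshold circuit $c$ of bias
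\[
p(x,t)=\tfrac14a+\tfrac14s(x)a^2 .
\]
The bias of $c_\theta$ is $p(\theta x,\theta t)$.
We have $0<p<\frac12$, and
\[
\Bigl|\frac{\partial\log p}{\partial x_i}\Bigr|=\frac{a}{1+sa}\Bigl|\frac{\partial s}{\partial x_i}\Bigr|\le1,
\qquad
\Delta:=-\frac{\partial\log p}{\partial t}=\frac{-a'}{a}\Bigl(1+\frac{sa}{1+sa}\Bigr).
\]
With $u=e^{-|t|}$, Lemma \ref{lem:aj} gives $-a'=(2u-u^2)/3\in(0,\frac13]$.
In particular $\Delta>0$.

\emph{Suppose that $s(x)\le\frac38$.}
For $t\ge0$ we have $sa\le\frac38\cdot\frac23u=\frac u4$, and hence
\[
\Delta\le\frac{4-2u}{4-u}\Bigl(1+\frac u4\Bigr)=\frac{4-u-u^2/2}{4-u}\le1.
\]
For $t<0$ we have $a\ge\frac12$, and hence $\Delta\le\frac23\cdot\frac{11}8<1$.
Thus all partial derivatives of $\log p$ at $(x,t)$ lie in $[-1,1]$.
The same holds for $\log(1-p)$, because $p<\frac12$.

If $q\in\Pos$, this applies at every $x$.
Then $\log p$ and $\log(1-p)$ are $1$-Lipschitz for the $\ell_1$-norm, and $c_\theta$ is $\theta$-private.

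\emph{Suppose that $q\notin\Pos$.}
Fix $x$ with $s(x)>\frac38$.
As $t\to\infty$,
\[
\Delta=\Bigl(1-\frac u4+O(u^2)\Bigr)\Bigl(1+\frac23su+O(u^2)\Bigr)
=1+\frac23\Bigl(s-\frac38\Bigr)u+O(u^2).
\]
So $\Delta>1$ for all large $t$, and therefore $p(x,t)>e^\theta p(x,t+\theta)$ for large $t$.
The inputs $(x,t)/\theta$ and $(x,t+\theta)/\theta$ are adjacent, and they show that $c_\theta$ is not $\theta$-private.
\end{proof}

\paragraph{The Equivalence}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider any one of the following classes of privacy judgements:
\begin{enumerate}
\item all judgements about linear Laplace programs;
\item the judgements about threshold circuits with $\varepsilon=1$;
\item the judgements about linear Laplace programs with a Boolean input and $\varepsilon=1$.
\end{enumerate}
Deciding validity in this class is Turing equivalent to deciding $\Texp$.
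An effective logic that derives exactly the valid judgements of the class exists if and only if $\Texp$ is decidable.
Both statements also hold for uniform validity.
In particular, all these problems are decidable if Schanuel's conjecture holds.
\end{theorem}
\begin{proof}
Each problem reduces to $\Texp$ by Theorem \ref{thm:upper}(i).
If $\Texp$ is decidable, then the valid judgements form a decidable set, which can serve as the axioms of a logic.

Conversely, Theorems \ref{thm:boolean} and \ref{thm:circuit} give a many-one reduction of $\Pos$ to each problem.
By Proposition \ref{prop:pos}, an oracle for the problem decides $\Texp$.
A sound and complete effective logic makes $\Pos$ recursively enumerable, so the same proposition makes $\Texp$ decidable.
The last claim follows from Theorem \ref{thm:known}(iv).
\end{proof}

Thus any sound extension of the continuous apRHL with mechanically checkable finite derivations, if it proved every valid judgement about threshold circuits, would give a positive answer to Tarski's problem.

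\paragraph{The Size of Counterexamples}
The construction also gives an unconditional limit on refuting privacy by exhibiting a pair of inputs.
Let $\mathrm{tow}(1)=0$ and $\mathrm{tow}(i+1)=e^{\mathrm{tow}(i)}$.

\begin{corollary}\label{cor:tower}
For each $n\ge2$ there is a threshold circuit of size $2^{O(n)}$ that is not $1$-private, but for which both inputs of every violating pair have a coordinate larger than $\mathrm{tow}(n)-1$.
\end{corollary}
\begin{proof}
Apply the construction of Theorem \ref{thm:circuit} to
\[
q=\sum_{i<n}(x_{i+1}-e^{x_i}-1)^2-1,
\]
which is not in $\Pos$.
In Lemma \ref{lem:encode} we may take $N=4$.
Then $\tilde q$ has degree $O(n)$ and $\|\tilde q\|=2^{O(n)}$, so the circuit has size $2^{O(n)}$.

The derivative bounds in the proof of Theorem \ref{thm:circuit} hold at every point where $\tilde q\ge0$.
Hence the segment joining a violating pair contains a point with $\tilde q(x)<0$.
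At that point $x_1>0$ and $x_{i+1}>e^{x_i}$ for all $i<n$, so $x_n>\mathrm{tow}(n)$.
Both ends of the segment are within $\ell_1$-distance $1$ of it.
\end{proof}

\appendix
\section{Appendix}
This appendix contains the two proofs postponed from the main text.

\subsection{Proofs in Section \ref{sec:densities}}\label{app:density}
The next lemma is a parametric form of the standard reduction of an exponential integral over a polyhedron to its facets (see Barvinok \cite{Barvinok}).

\begin{lemma}\label{lem:integral}
Let $E$ be a flat, let $s\in\{1,-1\}^k$, and put $\ell(t)=\sum_is_i\lambda_it_i$.
Let
\[
P(u)=\{t\in E:\phi_j(t)\le b_j(u)\text{ for all }j\},
\]
with finitely many forms $\phi_j\in\pm\mathcal{A}$ and rational affine functions $b_j$.
Assume that $-s_it_i$ occurs among the $\phi_j$ whenever the coordinate $t_i$ is not identically zero on $E$.
Then for every rational polynomial $q(u,t)$, the function
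\[
u\longmapsto\int_{P(u)}q(u,t)\,e^{-\ell(t)}\,d\vol_E(t)
\]
is a piecewise exponential polynomial, and it can be computed.
It is a piecewise exponential sum if $q$ is constant and the program is non-resonant.
\end{lemma}
\begin{proof}
By the assumption, $\ell(t)-\sum_i\lambda_i|t_i|$ is bounded below on $P(u)$ for each $u$.
So all integrands below decay exponentially.
We use induction on $\dim E$.
If $E=0$, the integral is $q(u,0)$ times the indicator function of a polyhedron.

Let $\dim E\ge1$.
Choose a nonzero rational $w\in E$, with $\ell(w)\ne0$ if possible.
This is possible when the program is non-resonant.
Indeed, by intersecting $E$ with coordinate hyperplanes one at a time we reach a one-dimensional flat, and $\ell$ does not vanish on it.

There is a rational polynomial $q^*$ such that $G=q^*e^{-\ell}$ satisfies $\partial_wG=qe^{-\ell}$, where $\partial_w$ is the derivative in $t$ in the direction $w$.
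If $\ell(w)\ne0$, take the finite sum
\[
q^*=-\sum_{i\ge0}\frac{\partial_w^iq}{\ell(w)^{i+1}},
\]
which is constant when $q$ is.
If $\ell(w)=0$, take a polynomial antiderivative of $q$ in the direction $w$.

Let $I(u)$ be the set of indices $j$ such that $\phi_j$ is nonzero on $E$ and no earlier inequality defines the same half-space of $E$.
The condition $j\in I(u)$ is semilinear in $u$.
Let $\sigma_j$ be the measure on the level sets of $\phi_j$ in $E$ determined by $d\vol_E=d\phi_j\,d\sigma_j$.
The divergence theorem gives
\[
\int_{P(u)}qe^{-\ell}\,d\vol_E
=\sum_{j\in I(u)}\phi_j(w)\int_{P(u)\cap\{\phi_j=b_j(u)\}}G\,d\sigma_j .
\]
This identity also holds when $P(u)$ has empty interior in $E$.
If $P(u)$ has codimension one, then its affine hull bounds two opposite half-spaces in the list; their terms cancel, and the other terms vanish.
If $P(u)$ is empty or has larger codimension, all terms vanish.

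In the $j$-th term, choose a rational $w_j\in E$ with $\phi_j(w_j)=1$, and substitute $t=b_j(u)w_j+t'$.
The new variable $t'$ ranges over the flat $E\cap\ker\phi_j$, and $\sigma_j$ becomes a rational multiple of the measure on that flat.
The inequalities keep their forms $\phi_i$, and the exponent gains an affine function of $u$.
So the induction hypothesis applies to every term.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:density}]
Fix a path $\pi$.
Put $W=\operatorname{im}B_\pi$ and $E=\ker B_\pi$, and note that $E$ is a flat.
Choose a rational linear map $R\colon\R^n\to\R^k$ with $B_\pi Rw=w$ for all $w\in W$.
Then $(w,t)\mapsto Rw+t$ is an isomorphism $W\times E\to\R^k$.
The absolute value $J$ of its determinant in the chosen bases is rational.

By Fubini's theorem, the contribution of $\pi$ to $\sem{c}(x)$ is carried by the coset $g_\pi(x)+W$, where it has the density
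\[
p_\pi(x,y)=J\int_E\mathbf{1}_{P_\pi}(x,\eta)\prod_{i=1}^k\frac{\lambda_i}2e^{-\lambda_i|\eta_i|}\,d\vol_E(t),
\qquad\eta=R(y-g_\pi(x))+t.
\]
We set $p_\pi(x,y)=0$ when $y-g_\pi(x)\notin W$.

Split the integral according to whether $\eta_i\ge0$ or $\eta_i<0$, for each $i$.
In each part, the inequalities whose $t$-part vanishes on $E$ are conditions on $(x,y)$ alone, and we take them outside the integral.
The remaining inequalities may be made weak, since this changes the domain by a null set.
With $u=(x,y)$, what remains is a rational constant, times the exponential of a rational affine function of $u$, times an integral as in Lemma \ref{lem:integral} with $q=1$.

Thus $p_\pi$ is a piecewise exponential polynomial, and it is a piecewise exponential sum in the non-resonant case.
Finally, let $p_W$ be the sum of the $p_\pi$ over all paths with $\operatorname{im}B_\pi=W$.
\end{proof}

\subsection{Proofs in Section \ref{sec:above}}\label{app:above}
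\begin{proof}[Proof of Lemma \ref{lem:aj}]
Let $\eta_1,\dots,\eta_j$ be the noises added to the queries.
Then $a_j(x)$ is the probability that $T-\max_i\eta_i>x$.
The threshold $T$ has the continuous density $e^{-2|T|}\le1$, so $T-\max_i\eta_i$ also has a continuous density bounded by $1$.
This proves the first three claims.

Let $\Lambda$ be the distribution function of $\eta_i$.
Thus $\Lambda(z)=\frac12e^z$ for $z\le0$, and $\Lambda(-z)=1-\Lambda(z)$ for all $z$.
We have
\[
a_j(x)=\int_{\R}e^{-2|T|}\Lambda(T-x)^j\,dT .
\]
Replacing $T$ by $-T$ gives $a_j(-x)=\int_{\R}e^{-2|T|}(1-\Lambda(T-x))^j\,dT$, and the binomial theorem gives the reflection formula.

For $x\ge0$, split the integral at $T=0$ and $T=x$:
\[
a_j(x)=\frac{u^j}{2^j}\Bigl(\frac1{j+2}+\int_0^xe^{(j-2)T}\,dT\Bigr)
+u^2\sum_{i=0}^j\binom ji\frac{(-1/2)^i}{i+2}.
\]
For $j=1,2,3,4$, the remaining integral equals $1-u$, $x$, $u^{-1}-1$ and $(u^{-2}-1)/2$, and the sum equals $\frac13$, $\frac{11}{48}$, $\frac{13}{80}$ and $\frac{19}{160}$.
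Substituting these values gives the four formulas.
\end{proof}

\end{document}
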